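# Recycling Draws from Discrete Energy-Based Models: Optimal Quality/Efficiency Trade-offs

Claude

*Autonomous unpublished manuscript*

## Abstract

Quasi Rejection Sampling (QRS) draws approximate samples from an energy-based model (EBM) using a proposal distribution and a threshold. Its main theorem bounds the total variation error by the target mass of the points that violate the threshold. Later work computed this error exactly and proved QRS optimal for producing one sample. However, QRS is normally used to produce many samples, and we show that on a discrete space it can then be far from optimal. We propose Recycling QRS (RQRS), which has the same inputs, has no higher expected cost, and coincides with QRS for one sample. For $n$ samples, the contribution of each violating point to the error bound decays geometrically in $n$. We prove matching lower bounds for every target and proposal, against samplers that know both distributions. Under a fixed budget, a parameter-free version of RQRS is optimal up to factors $1+o(1)$ for large sizes and small errors. For Poisson sizes we determine the exact optimum in every $f$-divergence. On a sharpened Zipf model, the optimal number of draws is asymptotic to $\sqrt{(5/8)\,n\log n}$, whereas QRS needs at least $n$.

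## 1 Introduction

An EBM specifies a distribution $p$ through unnormalized scores $P(x)$. This makes it easy to impose constraints on a language model, but hard to sample from the result. Eikema et al. (2021) addressed this difficulty with QRS, which draws $x$ from a proposal $q$ and accepts it with probability $\min(1,P(x)/\beta q(x))$. Write $p_\beta$ for the law of an accepted point and $A_\beta\doteq\{x:P(x)\le\beta q(x)\}$. Their Main Theorem is

$$\mathrm{TVD}(p,p_\beta)\le 1-p(A_\beta).\tag{1}$$

The single-sample problem has since been settled. With $\mathrm{AR}_\beta$ denoting the acceptance rate, Flamich and Wells (2024) showed that

$$\mathrm{TVD}(p,p_\beta)=\sum_x\big(p(x)-q(x)/\mathrm{AR}_\beta\big)_+.\tag{2}$$

They also showed that no method that selects one of its draws does better at the same expected cost. Verine et al. (2024) proved that the same acceptance rule is optimal for every $f$-divergence.

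These results seem to leave no room for improvement. Yet on a discrete space, a draw tells us the score of an atom, and we can then output that atom as often as its score warrants. Repetition must be done with care, since a batch with too many copies does not look like an independent sample. We ask how many draws are needed for a batch whose *joint* law is close to $p^{\otimes n}$.

**Our contributions are the following.**

- We introduce **RQRS** and prove a bound that **strengthens (1) for every batch size**, at no extra expected cost. At any fixed $\beta$ it tends to zero with the batch size, so it also falls below the single-sample optimum (2) whenever that is positive.
- We prove that RQRS is **optimal on every instance**, up to constants in expected cost and up to $1+o(1)$ under large fixed budgets with small error.
- For Poisson numbers of draws and outputs, we give the **exact trade-off for all $f$-divergences**, and a sampler that attains it.
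- We exhibit **polynomial savings** over both QRS and renormalization on the points already seen.

## 2 Formal Approach

We keep the assumptions of Eikema et al. The space $X$ is countable, $P\ge0$, $Z\doteq\sum_xP(x)\in(0,\infty)$, and $p\doteq P/Z$. We can sample from $q$ and evaluate both $P(x)$ and $q(x)$, but we do not know $Z$. The support of $q$ contains that of $p$, so we may assume $q>0$ everywhere. Put $P_\beta\doteq\min(P,\beta q)$ and $Z_\beta\doteq\sum_xP_\beta(x)$. Then $p_\beta=P_\beta/Z_\beta$ and $\mathrm{AR}_\beta=Z_\beta/\beta$.

A *sampler* makes independent draws from $q$, may use its own randomness, and stops at a stopping time. It returns a batch $\hat Y_1,\dots,\hat Y_n$ of points that it has drawn, with repetitions allowed. Its *cost* is the expected number of draws. In our lower bounds, the sampler may know $p$ and $q$ completely.

We use two measures of quality.

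- The *joint error* is the TVD between the law of the batch and $p^{\otimes n}$.
- The *per-output error* is the infimum of $n^{-1}\sum_i\Pr(\hat Y_i\ne Y_i)$ over couplings of the batch with $(Y_1,\dots,Y_n)\sim p^{\otimes n}$. It is the expected fraction of outputs that must be changed to obtain an exact independent sample.

For $n$ outputs of QRS, the cost is $n/\mathrm{AR}_\beta$ and the per-output error is (2). No sampler that uses each draw at most once does better. Indeed, at cost $nK$ its average marginal is at most $Kq$ by Wald's identity, so its per-output error is at least $\sum_x(p(x)-Kq(x))_+$.

### 2.1 Recycling Quasi Rejection Sampling (RQRS)

Below, each occurrence of $\xi$ is a fresh exponential variable of mean one.

**Algorithm 1: RQRS** [fixed-budget version in brackets]

**Require:** $P$, $q$, $n$, and $\beta>0$ [a budget $M$ in place of $\beta$]

1. $t\leftarrow0$, $S\leftarrow\emptyset$, $\kappa\leftarrow\infty$
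2. **while** True:
3. &emsp; $t\leftarrow t+\xi$
4. &emsp; **if** $t>\beta\kappa$ [**if** $M$ draws have been made]: **break**
5. &emsp; $x\sim q$
6. &emsp; **if** $x\notin S$ and $P(x)>0$:
7. &emsp;&emsp; add $x$ to $S$, with *keys* $k_{x,1}\leftarrow t\,q(x)/P(x)$ and $k_{x,j+1}\leftarrow k_{x,j}+\xi/P(x)$ for $j\ge1$
8. &emsp;&emsp; $\kappa\leftarrow$ the $n$-th smallest key owned by points of $S$
9. **return** the owners of the $n$ smallest keys, in uniformly random order

Only the first $n$ keys of a point can matter, and they can be generated lazily. If the fixed-budget version ends with $S=\emptyset$, it returns $n$ copies of its first draw.

The first key is that of A\* sampling (Maddison et al., 2014). The later keys need no further draws or evaluations of $P$. A point therefore has to be found only once, after which it is repeated at its correct rate.

### 2.2 Formal properties of RQRS

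For $K>0$, let $m_K(x)\doteq\min(p(x),Kq(x))$, and define

$$\Psi_n(K)\doteq\sum_x\big(p(x)-m_K(x)\big)\big(1-m_K(x)\big)^{n-1},$$

$$\Phi_n(K)\doteq\sum_x\Big[\big(1-m_K(x)\big)^n-\big(1-p(x)\big)^n\Big].$$

For $K=\beta/Z$, only the points outside $A_\beta$ contribute to these sums. The following properties hold for all $P$ and $q$. Appendix A proves the first two, and Appendix B the rest.

- **(Main Theorem)** For all $n\ge1$ and $\beta>0$, with $K=\beta/Z$, RQRS satisfies

$$\text{cost}\le n/\mathrm{AR}_\beta,\tag{3}$$

$$\text{per-output error}\le\Psi_n(K),\qquad\text{joint error}\le\Phi_n(K).\tag{4}$$

  Each output also has a law within TVD $\Psi_n(K)$ of $p$. For $n=1$, the output law is $p_\beta$ and (3) is an equality.

  To compare with (1), note that
$$\Psi_n(K)=\sum_{x\notin A_\beta}\big(p(x)-Kq(x)\big)\big(1-Kq(x)\big)^{n-1}\le1-p(A_\beta),$$
  strictly unless the right side is zero. By dominated convergence, $\Psi_n(K)\to0$ as $n\to\infty$ with $\beta$ fixed.

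- **(No threshold is needed)** Let $K>0$ and $0<\eta<1$ satisfy $(1+\eta)K(n+1)\le(1-\eta)M$. The fixed-budget version, which does not depend on $K$ or $\eta$, satisfies both bounds in (4) up to the additive term

$$e^{-\eta^2M/2}+e^{-\eta^2n/4}.\tag{5}$$

- **(Optimality under a fixed budget)** Let $0<\delta\le1$, $0<\varepsilon\le\delta^2/1000$ and $\min(n,N)\ge800\,\delta^{-2}\log(1/\varepsilon)$. Suppose some sampler making at most $N$ draws has joint error at most $\varepsilon$. Then RQRS with budget $M=\lceil(1+\delta)N\rceil$ has joint error at most $3\varepsilon$. Moreover, there is $\varepsilon_0(\delta)>0$, depending only on $\delta$, such that for $\varepsilon\le\varepsilon_0(\delta)$,

$$\text{joint error}\le(1+\delta)\,\varepsilon.\tag{6}$$

- **(Optimality of the per-output bound)** If $n\ge2$ and $\max_xq(x)\le1/2$, every sampler making at most $N$ draws has

$$\text{per-output error}\ge\tfrac12\Psi_n(3N/n).\tag{7}$$

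- **(Optimality in expected cost)** Let $n\ge1$ be arbitrary. Suppose some sampler has cost at most $N$ and joint error at most $\varepsilon\le1/2$. For every $c\ge32$, RQRS with $\beta=cNZ/n$ has

$$\text{cost}\le4cN,\qquad\text{joint error}\le\varepsilon+4e^{-c/8}.\tag{8}$$

  The additive term can be removed. Take $c=32$, and postpone stopping until the finitely many $x\notin A_\beta$ with $q(x)>1/(8N)$ have all been drawn. The cost is then at most $106N$ and the joint error at most $\varepsilon$.

- **(Exact optimum for Poisson sizes)** Suppose the sampler is handed a Poisson number of draws with mean $N$, and may return a batch of any length. Let $\mu$ be the law of a sequence of independent samples from $p$ whose length is Poisson with mean $sZ$, where $s>0$. Put $\beta=N/s$. For summable $a:X\to[0,\infty)$, let $\nu_a$ be the law of the random set that contains each $x$ independently with probability $1-e^{-a(x)}$. Then, for every $f$-divergence,

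$$\min_\omega D_f(\mu,\omega)=D_f(\nu_{sP},\nu_{sP_\beta}),\tag{9}$$

  where $\omega$ ranges over the output laws of all samplers. One sampler attains the minimum for all $f$. It runs the QRS test on each draw and removes duplicates from the accepted points. It then gives each remaining $x$ a Poisson$(sP(x))$ multiplicity conditioned to be positive, and shuffles.

### 2.3 Practical Implications: Estimates

The summands of $\Psi_n$ and $\Phi_n$ depend only on $P(x)$, $q(x)$ and $Z$. They can therefore be estimated by importance sampling from $q$, as Eikema et al. do for (1). As in their work, the results are estimates rather than certificates.

The bounds also show when recycling helps. A violating point is discounted once $nKq(x)$ is of order one, that is, once it has a fair chance of being drawn during the run. If all violating points are much rarer than this, then $\Psi_n\approx\Psi_1$ and little is gained.

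There is a price. The outputs of RQRS are exchangeable rather than exactly independent, and we have no closed form for their probabilities. The joint bound in (4) accounts for the dependence.

## 3 Examples

### 3.1 Two Poissons

Eikema et al. consider $P=p=\mathrm{Poisson}(11)$ and $q=\mathrm{Poisson}(10)$. The ratio $p/q$ is unbounded, so at every $\beta$ the per-output error of QRS is a positive constant, whatever the batch size.

For $0<r<1$ and $y>0$ we have $e^{-y}\le y^{-r}$. Hence, for $n\ge2$,
$$\Psi_n(\beta)\le(\beta(n-1))^{-r}\sum_xp(x)\,q(x)^{-r}.$$
The sum converges, because its terms are a geometric sequence divided by $(x!)^{1-r}$. So at the same threshold and no greater cost, RQRS has per-output error at most $n^{-1+o(1)}$.

### 3.2 Sharpened models

Let $P=q^\alpha$ with $\alpha>1$, a target used for language model reasoning (Karan and Du, 2025). Put
$$L=\log n,\qquad N=L^{1-1/\alpha}(n/Z)^{1/\alpha},\qquad\theta=(LZ/n)^{1/\alpha}.$$
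For $K=N/n$, the violating points are those with $q(x)>\theta$. Each has $p(x)>L/n$, so there are fewer than $n/L$ of them. Each contributes at most $e^{-N\theta}=1/n$ to $\Phi_n(K)$. Thus $\Phi_n(K)\le1/\log n$. By (5), for **every** fixed $q$, the joint error tends to zero with $O\big(n^{1/\alpha}(\log n)^{1-1/\alpha}\big)$ draws. QRS needs at least $n$.

**A sharp threshold.** Take $q(k)=6/(\pi^2k^2)$ on the positive integers and $\alpha=2$, so that $Z=2/5$. Let $N\sim\sqrt{\gamma n\log n/Z}$ for a fixed $\gamma>0$, and now put $\theta=NZ/n$. For $K=N/n$, the violating points are those with $q(k)>\theta$. There are $n^{1/4+o(1)}$ of them, and $N\theta\sim\gamma\log n$.

If $\gamma>1/4$, then $\Phi_n(K)\le n^{1/4-\gamma+o(1)}\to0$. By (5), RQRS has vanishing joint error with $(1+o(1))N$ draws.

If $\gamma<1/4$, choose $a>0$ with $\gamma(1+2a)<1/4$. There are $n^{1/4+o(1)}$ points with $(1+a)\theta\le q(k)\le(1+2a)\theta$. For these, $np(k)\ge(1+a)Nq(k)$, and uniformly
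$$(1-q(k))^N\ge n^{-\gamma(1+2a)-o(1)},\qquad(1-p(k))^n=o\big((1-q(k))^N\big).$$
The second sum in the Lemma of Appendix B therefore diverges for every fixed $c$. So the joint error of every sampler with $N$ draws tends to one.

The optimal fixed budget is thus asymptotic to $\sqrt{(5/8)\,n\log n}$ at every error level in $(0,1)$, and RQRS attains it.

**Renormalization is not enough.** In the same model, consider sampling independently from $P$ restricted to the points seen in $N$ draws, where $N\to\infty$ and $N=o(n^{2/3})$. Choose $k_0=o(n^{1/3})$ with $nN/k_0^5\to0$. An exact batch contains a point $k\ge k_0$ with probability tending to one. The renormalized batch does so with probability at most
$$(1-q(1))^N+n\sum_{k\ge k_0}Nq(k)\,\frac{p(k)}{p(1)}=o(1).$$
Its joint error therefore tends to one.

## 4 Related Work

The truncated law $p_\beta$ already appears in rejection control (Liu et al., 1998). Eikema et al. (2022) extend the diagnostics of QRS to $f$-divergences. Block and Polyanskiy (2023) study the minimax number of draws needed for one approximate sample. The closest optimality results to ours are those of Flamich and Wells (2024) and Verine et al. (2024), and (9) is a batch counterpart of the latter.

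For fixed budgets, Shin et al. (2026) give a parameter-free rule that matches the best-threshold rejection bound. They, and Kurennoy et al. (2026), obtain the exact minimax error under bounded ratios. These optimality results all concern the law of a single output.

Our construction builds on the Poisson process view of sampling (Maddison et al., 2014; Maddison, 2016; Li and El Gamal, 2018). In particular, the stopping test on line 4 comes from that view. For $n=1$, our fixed-budget version is depth-limited A\* sampling (Flamich et al., 2022). Exponential races also give general couplings (Angel and Spinka, 2019) and couplings of one sample with a list (Rowan et al., 2025). We add keys generated from the scores, and analyze the loss of whole atoms from a batch.

Remembering scored points is an old idea. It underlies renormalized estimates in Bayesian model averaging (Clyde et al., 2011) and estimators that sum over known points while sampling the rest (Liang et al., 2018; Kool et al., 2020). Renormalization alone makes the per-output error vanish for large batches, but Section 3.2 shows that it can need polynomially more draws than necessary. Adaptive rejection samplers also amortize their cost (Dymetman et al., 2012; Chewi et al., 2022), using envelopes or shape constraints that we do not assume.

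## 5 Conclusions

The trade-off achieved by QRS is optimal when each draw is used at most once. On discrete spaces, reusing draws gives the stronger bounds (4) with the same inputs and no greater cost. These bounds describe the best achievable trade-off on each instance, in the senses of (6)–(8), and (9) gives the exact answer for Poisson sizes.

Some limits remain. We do not determine the exact optimum for fixed $n$ and $N$, and our $\varepsilon_0(\delta)$ is very small. The choice of $\beta$ and the waiting rule in (8) depend on the instance. Finally, the lower bounds cover samplers that return points they have drawn, and so exclude methods that edit a draw.

## References

- O. Angel and Y. Spinka. Pairwise optimal coupling of multiple random variables. arXiv:1903.00632, 2019.
- A. Block and Y. Polyanskiy. The sample complexity of approximate rejection sampling with applications to smoothed online learning. COLT, 2023.
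- S. Chewi, P. Gerber, C. Lu, T. Le Gouic and P. Rigollet. Rejection sampling from shape-constrained distributions in sublinear time. AISTATS, 2022.
- M. Clyde, J. Ghosh and M. Littman. Bayesian adaptive sampling for variable selection and model averaging. *J. Comput. Graph. Statist.* 20, 2011.
- M. Dymetman, G. Bouchard and S. Carter. The OS\* algorithm: a joint approach to exact optimization and sampling. arXiv:1207.0742, 2012.
- B. Eikema, G. Kruszewski, H. Elsahar and M. Dymetman. Sampling from discrete energy-based models with quality/efficiency trade-offs. arXiv:2112.05702, 2021.
- B. Eikema, G. Kruszewski, C. Dance, H. Elsahar and M. Dymetman. An approximate sampler for energy-based models with divergence diagnostics. TMLR, 2022.
- G. Flamich, S. Markou and J. M. Hernández-Lobato. Fast relative entropy coding with A\* coding. ICML, 2022.
- G. Flamich and L. Wells. Some notes on the sample complexity of approximate channel simulation. arXiv:2405.04363, 2024.
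- K. Joag-Dev and F. Proschan. Negative association of random variables with applications. *Ann. Statist.* 11, 1983.
- A. Karan and Y. Du. Reasoning with sampling: your base model is smarter than you think. arXiv preprint, 2025.
- W. Kool, H. van Hoof and M. Welling. Estimating gradients for discrete random variables by sampling without replacement. ICLR, 2020.
- A. Kurennoy, R. Yarullin and F. Reid. Metropolis-Hastings dominates importance resampling for policy composition. arXiv:2610.03480, 2026.
- C. T. Li and A. El Gamal. Strong functional representation lemma and applications to coding theorems. *IEEE Trans. Inf. Theory* 64, 2018.
- C. Liang, M. Norouzi, J. Berant, Q. Le and N. Lao. Memory augmented policy optimization for program synthesis and semantic parsing. NeurIPS, 2018.
- F. Liese and I. Vajda. On divergences and informations in statistics and information theory. *IEEE Trans. Inf. Theory* 52, 2006.
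- J. S. Liu, R. Chen and W. H. Wong. Rejection control and sequential importance sampling. *J. Amer. Statist. Assoc.* 93, 1998.
- C. J. Maddison. A Poisson process model for Monte Carlo. arXiv:1602.05986, 2016.
- C. J. Maddison, D. Tarlow and T. Minka. A\* sampling. NeurIPS, 2014.
- J. Rowan, B. Phan and A. Khisti. List-level distribution coupling with applications to speculative decoding and lossy compression. arXiv:2506.05632, 2025.
- S. Shin, J. Pang and K.-S. Jun. Uniform race: parameter-free approximate rejection sampling. arXiv:2609.34639, 2026.
- A. Verine, M. S. Pydi, B. Negrevergne and Y. Chevaleyre. Optimal budgeted rejection sampling for generative models. AISTATS, 2024.

## Appendix A. Properties of RQRS: proofs

**The coupling.** Let the clock and the draws continue forever, with draws at times $t_1<t_2<\cdots$, and generate all gaps between keys in advance. Let $T_x$ be the time at which $x$ is first drawn. By Poisson splitting, the $T_x$ are independent exponentials with rates $q(x)$.

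For $P(x)>0$, put $w(x)\doteq P(x)/q(x)$. Then $k_{x,1}=T_x/w(x)$ is exponential with rate $P(x)$. So the keys of $x$ form a Poisson process of rate $P(x)$, independently for different $x$. Their union $\sigma_1<\sigma_2<\cdots$ is a Poisson process of rate $Z$. Its owners are independent samples from $p$, independent of the $\sigma_i$.

Let $\pi$ be an independent uniform permutation of $\{1,\dots,n\}$. Let $Y_i$ be the owner of $\sigma_{\pi(i)}$, and put $U_i\doteq\sigma_{\pi(i)}/\sigma_{n+1}$. By the order-statistics property of Poisson processes, the pairs $(Y_i,U_i)$ are independent with law $p\otimes\mathrm{Unif}[0,1]$.

Fix $\beta=KZ$. Call a pair *early* if $U_i\le\beta/w(Y_i)$. A given pair is early and has $Y_i=x$ with probability $m_K(x)$. Call $x$ *exposed* if it occurs among $Y_1,\dots,Y_n$ but in no early pair. Then

$$\begin{aligned}\Pr(x\text{ exposed})&=(1-m_K(x))^n-(1-p(x))^n,\\ \Pr(Y_i=x,\ x\text{ exposed})&=(p(x)-m_K(x))(1-m_K(x))^{n-1}.\end{aligned}\tag{10}$$

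Suppose we stop drawing at some time $t$. Call $x$ *lost* if it occurs among $Y_1,\dots,Y_n$ and $T_x>t$. Every key among $\sigma_1,\dots,\sigma_n$ whose owner is not lost is selected on line 9. Leave these keys in their positions, fill the other positions with the remaining selected keys in increasing order, and apply $\pi$. This realizes the output in such a way that $\hat Y_i=Y_i$ unless $Y_i$ is lost.

If $x$ is lost and $t\ge\beta\sigma_{n+1}$, then all keys of $x$ are at least $T_x/w(x)>\beta\sigma_{n+1}/w(x)$. Hence

$$t\ge\beta\sigma_{n+1}\quad\Longrightarrow\quad\text{every lost point is exposed}.\tag{11}$$

**Equation (3).** Let $\kappa(t)$ be the $n$-th smallest key of the points with $T_x\le t$, or $\infty$ if there are no such keys. This is a nonincreasing, right-continuous step function that changes only at draws. Put
$$\tau\doteq\inf\{t:t\ge\beta\kappa(t)\}.$$
Then $\tau\ge\beta\kappa(\tau)$, and the test on line 4 succeeds at the first $t_i>\tau$. So RQRS makes exactly the draws with $t_i\le\tau$. Since $\tau$ is a stopping time and the clock has rate one, the cost is $\mathbb E\tau$.

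Multiply every key of each $x$ by $\max(\beta,w(x))$. The products form a Poisson process of rate
$$\sum_x\min(P(x)/\beta,q(x))=\mathrm{AR}_\beta.$$
Let $\rho$ be its $n$-th point. Each of the $n$ corresponding keys $k$, with owner $x$, satisfies $k\le\rho/\beta$ and $T_x\le w(x)k\le\rho$. Thus $\kappa(\rho)\le\rho/\beta$, so $\tau\le\rho$. Finally, $\mathbb E\rho=n/\mathrm{AR}_\beta$.

For $n=1$ we have $\tau=\min_x\max(T_x,\beta k_{x,1})=\rho$. The output $x$ has $T_x\le\tau$ and $\beta k_{x,1}\le\tau$, so it is the minimizer. Its law is therefore proportional to $\min(P/\beta,q)$, which is $p_\beta$.

**Equation (4), Main Theorem.** Suppose we stop at a time $t\ge\tau$ and some point is lost. At least one of $\sigma_1,\dots,\sigma_n$ is then unavailable at time $\tau$, so
$$t\ge\tau\ge\beta\kappa(\tau)\ge\beta\sigma_{n+1}.$$
By (11), we conclude that

$$t\ge\tau\quad\Longrightarrow\quad\text{every lost point is exposed}.\tag{12}$$

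Take $t=\tau$ and sum (10) over $x$. This gives $\Pr(\hat Y\ne Y)\le\Phi_n(K)$ and $\Pr(\hat Y_i\ne Y_i)\le\Psi_n(K)$ for every $i$. The coupling inequality gives the claims about TVD. ∎

**Equation (5).** Here we stop at $t_M$. By (10) and (11), both bounds hold after adding $\Pr(t_M<KZ\sigma_{n+1})$. This also covers the case $S=\emptyset$, in which every $Y_i$ is lost.

The variables $t_M$ and $Z\sigma_{n+1}$ are Gamma with shapes $M$ and $n+1$. The Chernoff bounds give
$$\Pr\big(t_M<(1-\eta)M\big)\le e^{-\eta^2M/2},\qquad\Pr\big(Z\sigma_{n+1}>(1+\eta)(n+1)\big)\le e^{-\eta^2n/4}.$$
Outside these two events, the hypothesis gives $t_M\ge KZ\sigma_{n+1}$. ∎

## Appendix B. Optimality: proofs

For a sampler making at most $N$ draws, we may assume it makes exactly $N$. Let $W$ be the set of points drawn, and put
$$u_x\doteq(1-q(x))^N,\qquad v_x\doteq(1-p(x))^n.$$
These are the probabilities that $x$ is absent from $W$ and from an exact batch, respectively.

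We use the negative association of multinomial counts $(C_x)$ (Joag-Dev and Proschan, 1983). It gives $\mathbb E\prod_xg_x(C_x)\le\prod_x\mathbb Eg_x(C_x)$ for finitely many nonnegative functions that are all nondecreasing or all nonincreasing.

Define $h(c)\doteq1-(1+\log c)/c$, which increases from $0$ to $1$ on $[1,\infty)$.

**Lemma.** *Let $c>1$. Suppose a sampler making at most $N$ draws has joint error at most $\varepsilon\le h(c)$, and put $\lambda\doteq-\log(1-\varepsilon)$. Then*
$$\sum_x\big((1-v_x)-c(1-u_x)\big)_+\le\lambda,\qquad\sum_x(u_x-cv_x)_+\le\lambda.$$

*Proof.* Let $R$ be the set of values in an exact batch. The sampler's values form a subset of $W$. So every increasing set function $F$ with values in $[0,1]$ satisfies $\mathbb EF(R)\le\mathbb EF(W)+\varepsilon$.

Fix a finite set $B$ and $\theta\in[0,1]$, and consider
$$F_1(R)=1-\prod_{x\in B}\big(1-\theta\,\mathbf 1[x\in R]\big),\qquad F_2(R)=\prod_{x\in B}\big(1-\theta\,\mathbf 1[x\notin R]\big).$$
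Negative association and the inequality $\prod(1-y_x)\ge1-\sum y_x$ give
$$\mathbb EF_1(R)\ge1-e^{-\theta\sum_B(1-v_x)},\qquad\mathbb EF_1(W)\le\theta\sum_B(1-u_x),$$
$$\mathbb EF_2(R)\ge1-\theta\sum_Bv_x,\qquad\mathbb EF_2(W)\le e^{-\theta\sum_Bu_x}.$$
Let $(a,b)$ be either $\big(\sum_B(1-v_x),\sum_B(1-u_x)\big)$ or $\big(\sum_Bu_x,\sum_Bv_x\big)$. In both cases,

$$1-e^{-\theta a}-\theta b\le\varepsilon\qquad\text{for all }\theta\in[0,1].\tag{13}$$

Suppose $a-cb>\lambda$. If $a\ge\log c$, take $\theta=(\log c)/a$. Then $\theta b<(\log c)/c$, so the left side of (13) exceeds $h(c)$, a contradiction. If $a<\log c$, then
$$1-e^{-a}-\varepsilon=e^{-\lambda}-e^{-a}\ge(a-\lambda)e^{-a}>(a-\lambda)/c>b,$$
contradicting (13) at $\theta=1$. Hence $a-cb\le\lambda$. Let $B$ range over finite sets of points whose terms are positive. ∎

**Equation (6).** Put $\eta=\delta/10$ and $K=(1+\eta)^2N/n$. Since $n\ge1/\eta$,
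$$(1+\eta)K(n+1)\le(1+\eta)^4N\le(1-\eta)(1+10\eta)N\le(1-\eta)M,$$
so (5) applies.

The term of $x$ in $\Phi_n(K)$ is at most $(e^{-(1+\eta)^2Nq(x)}-v_x)_+$. If $q(x)\le\eta$, then $-\log(1-q(x))\le(1+\eta)q(x)$, so this term is at most $(u_x^{1+\eta}-v_x)_+$. At most $1/\eta$ points have $q(x)>\eta$, and each contributes at most $e^{-\eta N}$. The joint error is therefore at most

$$\sum_x(u_x^{1+\eta}-v_x)_++\frac3\eta\,e^{-\eta^2\min(n,N)/4}.\tag{14}$$

By hypothesis, the last term is at most $3\varepsilon^2/\eta$. This is at most $\eta\varepsilon$, because $\varepsilon\le\eta^2/10$. The same inequality gives $\lambda\le\varepsilon/(1-\varepsilon)\le(1+\eta)\varepsilon$.

Fix $u_0\in(0,1)$, and put $c_1=(1-u_0^{1+\eta})/(1-u_0)>1$ and $c_2=u_0^{-\eta}>1$.

- If $u_x\ge u_0$, convexity gives $1-u_x^{1+\eta}\ge c_1(1-u_x)$. Hence $u_x^{1+\eta}-v_x\le(1-v_x)-c_1(1-u_x)$.
- If $u_x<u_0$, then $u_x^{1+\eta}-v_x\le(u_x-c_2v_x)/c_2$.

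By the Lemma, whenever $\varepsilon\le\min(h(c_1),h(c_2))$, the sum in (14) is at most $(1+u_0^\eta)\lambda$.

First take $u_0=1/2$. Then $c_1,c_2\ge1+\eta/2$. Since $h'(c)=c^{-2}\log c\ge(c-1)/c^3$, we have
$$h(1+\eta/2)\ge\frac{\eta^2}{8\cdot1.05^3}\ge\frac{\delta^2}{1000}\ge\varepsilon.$$
So (14) is at most $2(1+\eta)\varepsilon+\eta\varepsilon\le3\varepsilon$.

Next take $u_0=\eta^{1/\eta}$, and define $\varepsilon_0(\delta)=\min(h(c_1),h(c_2))$ for this choice. For $\varepsilon\le\varepsilon_0(\delta)$, (14) is at most $(1+\eta)^2\varepsilon+\eta\varepsilon\le(1+\delta)\varepsilon$. ∎

**Equation (7).** Take any coupling of the sampler's batch with an exact batch, and extend it to include the draws. Let $C_x$ count the occurrences of $x$ in the exact batch. The number of disagreements is at least $\sum_xC_x\mathbf 1[x\notin W]$.

Since $q(x)\le1/2$, we have $u_x\ge e^{-3Nq(x)/2}$. Also $\mathbb Ee^{-C_x}=(1-(1-e^{-1})p(x))^n\le e^{-np(x)/2}$. Jensen's inequality gives
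$$\exp\big(-\mathbb E[C_x\mid x\notin W]\big)\le\frac{\mathbb Ee^{-C_x}}{u_x}\le\exp\Big(-\frac n2\big(p(x)-Kq(x)\big)\Big),\qquad K=\frac{3N}n.$$
So the expected fraction of disagreements is at least $\frac12\sum_xu_x(p(x)-Kq(x))_+$. For $p(x)>Kq(x)$ and $n\ge2$, we have $(1-Kq(x))^{n-1}\le e^{-3Nq(x)/2}\le u_x$. This proves (7). ∎

**Equation (8).** Put $K=cN/n$. Split the violating points, which satisfy $np(x)>cNq(x)$, into
$$B=\{x\notin A_\beta:q(x)\le1/(8N)\},\qquad H=\{x\notin A_\beta:q(x)>1/(8N)\}.$$
The set $H$ is finite. By Wald's identity, the given sampler draws a point of any set $B'$ with probability at most $Nq(B')$. Hence

$$1-(1-p(B'))^n\le\varepsilon+Nq(B').\tag{15}$$

*Step 1: $B$ has small mass.* Suppose $Nq(B)>1/8$. Adding points one at a time, we find $B'\subseteq B$ with $1/8<Nq(B')\le1/4$. Then $(1-p(B'))^n\le e^{-c/8}<1/4$, contradicting (15). So $Nq(B)\le1/8$, and (15) gives
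$$1-p(B)\ge(1-p(B))^n\ge3/8.$$

*Step 2: exposed points of $B$.* Consider the event that exactly one pair has $Y_i\in B$ and that this pair is early. Its probability is
$$nKq(B)(1-p(B))^{n-1}\ge\tfrac38cNq(B)\ge Nq(B).$$
On this event, the exact batch meets $B$ but no point of $B$ is exposed. Subtracting from (15), some point of $B$ is exposed with probability at most $\varepsilon$.

*Step 3: $H$ is found quickly.* Put $z_x=e^{-4Nq(x)}$, so that $z_x\le e^{-1/2}$ on $H$. We claim that $\sum_Hz_x\le2$. Otherwise, choose $H'\subseteq H$ with $2<\sum_{H'}z_x\le3$.

Attach an independent rate-one Poisson clock to the draws of the given sampler. The time of its last draw has mean at most $N$, so it exceeds $4N$ with probability at most $1/4$. Some point of $H'$ has not appeared by time $4N$ with probability $1-\prod_{H'}(1-z_x)\ge1-e^{-2}$. So the sampler's batch omits a point of $H'$ with probability at least $3/4-e^{-2}>0.61$.

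An exact batch omits a point of $H'$ with probability at most
$$\sum_{H'}e^{-np(x)}\le\sum_{H'}z_x^8\le3e^{-7/2}<0.1.$$
The difference exceeds $1/2$, which is a contradiction. This proves the claim.

Let $T_H=\max_{x\in H}T_x$, with $T_H=0$ if $H$ is empty. Then
$$\mathbb ET_H\le4N+\sum_H\int_{4N}^\infty e^{-tq(x)}\,dt=4N+\sum_H\frac{z_x}{q(x)}\le20N.$$

*Step 4: the error.* Points of $A_\beta$ are never exposed. By (10), some point of $H$ is exposed with probability at most
$$\sum_He^{-cNq(x)}\le2e^{-(c-4)/8}\le4e^{-c/8}.$$
With Step 2 and (12), this gives the error bound in (8). If we stop at $\max(\tau,T_H)$ instead, no point of $H$ is lost, and the joint error is at most $\varepsilon$.

*Step 5: the cost.* Let $\sigma'$ be the $n$-th smallest key whose owner lies outside $B$. By Step 1,
$$\mathbb E[\beta\sigma']=\frac{nK}{1-p(B)}\le\frac83cN.$$
Put $t^*=\max(T_H,\beta\sigma')$. Each owner of these $n$ keys has been drawn by time $t^*$. Indeed, it either lies in $H$, or lies in $A_\beta$ and satisfies $T_x=w(x)k_{x,1}\le\beta\sigma'$. Hence $\kappa(t^*)\le\sigma'\le t^*/\beta$, so $\max(\tau,T_H)\le t^*$.

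Both stopping rules therefore have cost at most $(20+8c/3)N$. This is at most $4cN$, and at most $106N$ when $c=32$. ∎

**Equation (9).** Under $\mu$, the multiplicities are independent Poisson$(sP(x))$ variables and the order is uniform. So the set of values has law $\nu_{sP}$.

In the proposed sampler, the numbers of accepted copies are independent Poisson variables with means $Nq(x)\min(1,P(x)/\beta q(x))=sP_\beta(x)$. So its set of values has law $\nu_{sP_\beta}$. Given the set of values, its batch has the same conditional law as under $\mu$. The likelihood ratio of the two batches is therefore that of the two sets, and the sampler attains the right side of (9).

For the lower bound, write $E_\gamma(\mu,\omega)\doteq\sup_{\mathcal U}[\mu(\mathcal U)-\gamma\,\omega(\mathcal U)]$. Every $f$-divergence is an integral of $E_\gamma-(1-\gamma)_+$ over $\gamma>0$ against a nonnegative measure that depends only on $f$ (Liese and Vajda, 2006). It therefore suffices to prove the bound for each $E_\gamma$.

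The laws $\nu_{sP}$ and $\nu_{sP_\beta}$ have the same support, which consists of finite sets. On it, their likelihood ratio is
$$\ell(R)=e^{-s(Z-Z_\beta)}\prod_{x\in R\setminus A_\beta}\frac{e^{sP(x)}-1}{e^{sP_\beta(x)}-1}.$$
Use this formula to define $\ell$ on all finite sets. Each factor is at least one. So $\mathcal U=\{R:\ell(R)>\gamma\}$ is closed under taking finite supersets, and membership in it depends only on $R\setminus A_\beta$.

The set $W$ of drawn points has law $\nu_{Nq}$, and $Nq=sP_\beta$ outside $A_\beta$. Any sampler's set of values $\hat R$ is contained in $W$. Therefore
$$\Pr(\hat R\in\mathcal U)\le\Pr(W\in\mathcal U)=\nu_{sP_\beta}(\mathcal U).$$
It follows that
$$E_\gamma(\mu,\omega)\ge\nu_{sP}(\mathcal U)-\gamma\,\nu_{sP_\beta}(\mathcal U)=E_\gamma(\nu_{sP},\nu_{sP_\beta}).\qquad∎$$
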